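# An Exact Identifiability Condition for Nonlinear Causal Models of Mixed Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the mixed nonlinear causal model of Wei and Feng, continuous variables have nonlinear mechanisms with additive Gaussian noise, and binary variables arise by thresholding. Their main result states that the causal graph is identifiable if no edge between two binary variables is covered. We show that this condition is not sufficient, and we replace it by one that is necessary and sufficient. Under faithfulness, a graph is identifiable for every choice of mechanisms if and only if it has no *twin path*, a configuration that can be detected in quadratic time. The theorem allows any finite number of categories and non-additive interactions, and it excludes no exceptional set of faithful mechanisms. For every twin path we construct a smooth faithful distribution that two different graphs generate. We also give a sharp tail condition under which the original criterion becomes exact, and we determine the whole equivalence class in that case.**

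***Index Terms*—causal discovery, identifiability, mixed data, additive noise, covered edge, faithfulness**

## I. Introduction

A method that learns causal relations from observations can succeed only if the distribution determines them. Under the Markov and faithfulness assumptions, conditional independences determine a directed acyclic graph (DAG) up to Markov equivalence [2], [3]. Structural equation models can orient further edges. For continuous data, nonlinear mechanisms with additive Gaussian noise determine the entire DAG [5], [6], and the equivalence classes of partially linear additive models are known [7].

Less is known when continuous and discrete variables occur together. Wei and Feng [1] introduced the mixed nonlinear causal model (MNCM) and proved that an isolated continuous–binary pair can be oriented. Their Corollary 1 asserts that the whole DAG is identifiable if, for each adjacent binary pair, some third variable is a parent of exactly one of the two. Sufficient conditions for related models were later given by Zeng et al. [8] in the linear case, and by Li et al. [9] and Yao et al. [10] in nonlinear cases. Maeda et al. [11] treat two variables and exclude reversible mechanisms by a genericity assumption. Mishra and Mitra [12] study identifiability at every parameter value, with converses, for linear predictors. Their multivariate result concerns a given skeleton and ordinal variables with at least three categories. We know of no necessary and sufficient graphical condition for the nonlinear mixed model.

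This paper gives such a condition. The obstruction is a directed path between two discrete variables along which they can exchange roles. We call it a twin path. The condition in [1] forbids exactly the twin paths with one edge, and a three-variable example shows that this is not enough. Our main result, Theorem 4, says that a DAG is identifiable if and only if it has no twin path of any length.

The usual reduction to a conditional pair of variables [6] cannot prove this, because such a pair may be reversible inside an identifiable graph. We instead compare two models globally. We show that they agree on the noise variance and the continuous parents of each continuous node, and that its two parent sets cannot be strictly nested. A graph argument then produces a twin path. For the converse we construct the ambiguous distribution explicitly and prove its faithfulness with the duplicate-variable method of Ginibre [17].

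## II. Mixed Nonlinear Causal Modeling

We first fix the model and the notion of identifiability, and then derive the exact condition.

### A. Model definition

The node set $V$ consists of continuous nodes $C$ and discrete nodes $B$. Each discrete node has a fixed finite state space with at least two states. We write a configuration as $(x,y)$, where $x\in\mathbb R^C$ and $y$ collects the discrete values. The parents of $v$ in a DAG $\mathcal G$ form the set $\mathrm{PA}_v$. Primes refer to a second DAG $\mathcal G'$ or to a model on it. The density of $\mathcal N(0,\sigma^2)$ is $\varphi_\sigma$.

**Definition 1 (MNCM).** *A distribution is generated on $\mathcal G$ if it has a density*

$$p(x,y)=\prod_{i\in C}\varphi_{\sigma_i}\big(x_i-f_i(x,y)\big)\prod_{v\in B}\pi_v(y_v\mid x,y),\tag{1}$$

*where $\sigma_i>0$ and each $\pi_v$ is a strictly positive conditional probability. The mechanisms $f_i$ and $\pi_v$ are functions of the parents only, are twice continuously differentiable in $x$, and satisfy:*

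*(M) No mechanism is constant in any of its parents.*

*(N) For each edge $j\to i$ between continuous nodes, $x_j\mapsto f_i(x,y)$ is non-affine for some value of the other arguments.*

The thresholded equation of [1] for a binary node gives $\pi_v(1\mid\cdot)=\Phi(f_v/\sigma_v)$, where $\Phi$ is the standard normal distribution function. Every smooth positive binary mechanism has this form. Condition (N) is the meaning of "nonlinear" in the Gaussian result of [6], on which [1] relies. Without it, linear Gaussian edges would be allowed.

A distribution generated on $\mathcal G$ is *faithful* to $\mathcal G$ if all its conditional independences are d-separations of $\mathcal G$.

**Definition 2 (Identifiability).** *The DAG $\mathcal G$ is identifiable if no distribution that is generated on and faithful to $\mathcal G$ is also generated on and faithful to another DAG.*

Faithfulness is implicit in the proof of [1, Theorem 3], and some restriction of this kind is unavoidable. For instance, a faithful distribution of a binary collider $a\to c\leftarrow b$ is also generated on the complete DAG with order $c,a,b$. Section III shows that one may instead ask for the sparsest generating DAG.

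An edge $a\to b$ is *covered* if $\mathrm{PA}_b=\mathrm{PA}_a\cup\{a\}$. We use two standard results.

- Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures [3].
- Reversing a covered edge gives a Markov equivalent DAG. Any two Markov equivalent DAGs are linked by covered reversals that involve only the edges on which they differ [4].

### B. Identifiability

The hypothesis of [1, Corollary 1] says that no edge between binary nodes is covered. We begin with three variables that satisfy it and are not identifiable.

**Example 1.** Let $U$ be uniform on $\{-1,1\}$, let $X=U+\epsilon$ with $\epsilon\sim\mathcal N(0,1)$, and let $P(W=w\mid X=x,U)=(1+w\tanh x)/2$ for $w=\pm1$. This is an MNCM on $U\to X\to W$, with density

$$p(u,x,w)=\frac{e^{-1/2}\,\varphi_1(x)\,e^{(u+w)x}}{4\cosh x}.$$

The density is symmetric in $u$ and $w$, so it is also generated on $W\to X\to U$.

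The link between Gaussian mixtures and logistic posteriors is classical; see [13] for its use in causal inference. The two-variable theorem of [1] avoids it because a continuous root is Gaussian. The proof of the multivariate corollary applies that theorem to variables that need not be Gaussian, such as $X$ here.

The following properties do hold in every dimension. Write $F_i(x)$ for the finite set of values of $f_i(x,y)$ as $y$ varies.

**Theorem 1.** *Let two MNCMs, not necessarily faithful, have the same distribution. Then for every $i\in C$:*

1. *$\sigma_i=\sigma_i'$, and $F_i(x)=F_i'(x)$ for all $x$;*
2. *$\mathrm{PA}_i\cap C=\mathrm{PA}_i'\cap C$;*
3. *neither of $\mathrm{PA}_i$ and $\mathrm{PA}_i'$ is a proper subset of the other.*

The proof is in Appendix A. We now describe the graphs in which these constraints leave room for a second model.

**Definition 3 (Twin path).** *A twin path is a directed path $u=t_0\to t_1\to\cdots\to t_m\to w$, $m\ge0$, with $u,w$ discrete and $t_1,\dots,t_m$ continuous, such that each edge $t_{j-1}\to t_j$ is covered and*

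$$\mathrm{PA}_w\cup\{u\}=\mathrm{PA}_{t_m}\cup\{t_m\}.\tag{2}$$

Thus the last edge is covered too, or becomes covered when $u\to w$ is added. For $m=0$, a twin path is a covered edge between discrete nodes. Example 1 has $m=1$.

**Theorem 2.** *If a distribution is generated on two distinct Markov equivalent DAGs $\mathcal G$ and $\mathcal G'$, then $\mathcal G$ has a twin path.*

*Proof:* Parents and arrows refer to $\mathcal G$ unless stated otherwise. Call an edge *reversed* if it points the other way in $\mathcal G'$. Since the v-structures agree, every reversed edge $a\to b$ satisfies:

(R1) Every other parent of $b$ is adjacent to $a$.

(R2) Every other $\mathcal G'$-parent of $a$ is adjacent to $b$.

By Theorem 1, no reversed edge has two continuous ends, and a continuous node is the head of a reversed edge if and only if it is the tail of one. Hence some reversed edge has a discrete head. Fix a topological order $<$ of $\mathcal G$. Let $w$ be the first discrete head of a reversed edge, and let $t$ be the last tail of a reversed edge into $w$. We then have:

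(R3) If $a\to b$ is reversed, $a$ is discrete and $b\le w$, then $\mathrm{PA}_a\subseteq\mathrm{PA}_b$.

Indeed, no edge into $a$ is reversed, so by (R2) the parents of $a$ are adjacent to $b$, and they precede $b$.

Suppose that $\mathcal G$ has no twin path.

*Claim.* Let $u\to k$ be reversed with $u$ discrete, and let either $k<w$ or $(u,k)=(t,w)$. Then there is a directed path of covered edges from $u$ to $k$ whose nodes after $u$ are all continuous.

We use induction on $k$ in the order $<$. By (R3), $\mathrm{PA}_u\subseteq\mathrm{PA}_k$. By (R1), the remaining parents of $k$ are $u$ and children of $u$. List them as $u=v_0<\dots<v_{r-1}$, and put $v_r=k$. For $v=v_j$ with $0<j<r$ we show that

$$\mathrm{PA}_v\subseteq\mathrm{PA}_k,\quad\text{and }v\text{ is adjacent to every other parent of }k.\tag{3}$$

Since $\mathcal G'$ is acyclic and contains $k\to u$, at least one of $v\to k$ and $u\to v$ is reversed.

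*Case 1: $v\to k$ is reversed.* The choice of $t$ excludes $k=w$. So $k<w$, which makes $k$ continuous and $v$ discrete. Now (R3) and (R1) give (3).

*Case 2: $u\to v$ is reversed.* By induction there is a covered path from $u$ to $v$ that is continuous after $u$. So $\mathrm{PA}_v$ consists of $\mathrm{PA}_u$, $u$ and the interior nodes of this path. For an interior node $c$, the edge $c\to v$ is not reversed, so $c\to v\to u$ in $\mathcal G'$. As $c$ is adjacent to $u$, it is a $\mathcal G'$-parent of $u$. By (R2) for $u\to k$, it lies in $\mathrm{PA}_k$. This proves the inclusion in (3).

Next let $b\in\mathrm{PA}_k\setminus\{u,v\}$. If $b\to k$ is reversed, then $b$ is adjacent to $v$ by (R1). Otherwise $b\to k\to u$ in $\mathcal G'$. As $b$ is adjacent to $u$, it is a $\mathcal G'$-parent of $u$, and (R2) for $u\to v$ makes it adjacent to $v$. This completes (3).

It follows that $\mathrm{PA}_{v_j}=\mathrm{PA}_u\cup\{v_0,\dots,v_{j-1}\}$ for $1\le j\le r$, so every edge of $v_0\to\dots\to v_r$ is covered. The first discrete node after $u$, if there were one, would end a twin path. The claim follows.

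Since $w$ is discrete, the claim shows that $t$ cannot be discrete. So $t$ is continuous, and it is the head of a reversed edge $u\to t$ with $u$ discrete. The claim gives a covered path $u\to t_1\to\dots\to t_m=t$ that is continuous after $u$. In particular, $u$ is the last discrete parent of $t$. This holds for the tail of any reversed edge into $t$, so $u\to t$ is the only such edge. By (R2) for $t\to w$, we get $\mathrm{PA}_t\setminus\{u\}\subseteq\mathrm{PA}_w$.

Conversely, each $b\in\mathrm{PA}_w\setminus\{t\}$ is adjacent to $t$ by (R1). Suppose $t\to b$. This edge is not reversed, because $b$ is either continuous or a discrete node before $w$. The edge $b\to w$ is not reversed, by the choice of $t$. Then $\mathcal G'$ contains the cycle $t\to b\to w\to t$, which is impossible. Hence $b\in\mathrm{PA}_t$. So (2) holds and we have a twin path, a contradiction. ■

For the converse we need an ambiguous distribution that is also faithful. Genericity of faithfulness [18] does not supply one, because ambiguity ties the mechanisms together. We use the following criterion, proved in Appendix B.

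In this lemma and the next proof, discrete nodes take values $\pm1$ and all coordinates are written $x_v$. Densities are taken with respect to the product $\nu$ of standard normal laws on $C$ and uniform laws on $B$.

**Lemma 1.** *Let $\mathcal H$ be a DAG. For small $\theta>0$, let $P_\theta$ have density $\prod_v\kappa_v$, where $\kappa_v=1+\theta\psi_v^\theta$ is a positive continuous conditional density of $x_v$ given its parents in $\mathcal H$. Assume:*

1. *$|\psi_v^\theta(x)|\le ce^{c\|x\|}$, with $c$ independent of $\theta$.*
2. *As $\theta\to0$, $\psi_v^\theta\to\psi_v=x_vQ_v$ pointwise. Here $Q_v$ is a polynomial with nonnegative coefficients in $x_j$ and $\tanh x_j$, with $j$ ranging over the parents of $v$.*
3. *For each nonempty set $A$ of parents of $v$, $Q_v$ contains a monomial $\prod_{j\in A}h_j(x_j)$ with each $h_j\in\{\mathrm{id},\tanh\}$.*

*Then $P_\theta$ is faithful to $\mathcal H$ for all sufficiently small $\theta>0$.*

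**Theorem 3.** *If $\mathcal G$ has a twin path, then some distribution is generated on and faithful to both $\mathcal G$ and a DAG $\mathcal G'\ne\mathcal G$. All mechanisms can be taken infinitely differentiable.*

*Proof:* Put $K=\mathrm{PA}_u$, $K_j=K\cup\{t_1,\dots,t_{j-1}\}$ and $Z=K\cup\{t_1,\dots,t_m\}$. Let $\delta=1$ if $u\to w$ is an edge, and $\delta=0$ otherwise.

*The graphs.* Reverse $u\to t_1,\dots,u\to t_m$ in turn. In the resulting DAG $\mathcal G^*$, the node $t_j$ has parents $K_j$ and $u$ has parents $Z$. Next reverse $u\to w$ if it is present, and then $t_m\to w,\dots,t_1\to w$. Call the result $\mathcal G'$. Each edge is covered when it is reversed, so the three DAGs are Markov equivalent. In $\mathcal G'$, the nodes $u$ and $w$ have exchanged roles on the path. Nodes off the path keep their parents.

*The distribution.* Let $M_A=\prod_{j\in A}(2+\tanh x_j)$ and $0<\theta<3^{-|V|}$. Give $u$, and every node $v$ off the path, the conditional density proportional to $\exp(\theta M_{\mathrm{PA}_v}x_v)$. For continuous $v$, this is the normal law with mean $\theta M_{\mathrm{PA}_v}$ and variance 1. Give $t_j$ the normal law with mean $\theta(1+x_u)M_{K_j}$ and variance 1. Define

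$$\ell_j=\theta M_{K_j}x_{t_j}-\theta^2M_{K_j}^2,\qquad\lambda_j=\theta M_K+\ell_1+\dots+\ell_j,\qquad\rho=\tanh\lambda_m.$$

Since $(1+x_u)^2=2(1+x_u)$, the conditional density of $t_j$ is $e^{(1+x_u)\ell_j}$. The factors of $u,t_1,\dots,t_m$ therefore multiply to

$$(1+\rho x_u)\prod_{j=1}^m\frac{e^{\ell_j}\cosh\lambda_j}{\cosh\lambda_{j-1}}.\tag{4}$$

The $j$-th quotient is the conditional density of $x_{t_j}$ given $x_{K_j}$, as one sees by averaging the factors of $u,t_1,\dots,t_j$ over $x_u$. Likewise, $1+\rho x_u$ is the conditional density of $x_u$ given $x_Z$.

Let $w$ copy $u$ with probability $\delta\theta M_Z$, and otherwise let it be a fresh draw from the law of $x_u$ given $x_Z$. Its conditional density is

$$\kappa_w=1+x_w\big((1-\delta\theta M_Z)\rho+\delta\theta M_Zx_u\big)>0.$$

Then

$$(1+\rho x_u)\kappa_w=(1+\rho x_u)(1+\rho x_w)+\delta\theta M_Z(1-\rho^2)x_ux_w.$$

So the product of all factors on the path is symmetric in $x_u$ and $x_w$. Exchanging the two variables in these factors gives a factorization (1) on $\mathcal G'$. Both factorizations are smooth and satisfy (N).

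*Faithfulness.* The factors in (4), together with $\kappa_w$ and the factors off the path, form a factorization on $\mathcal G^*$. Each equals 1 at $\theta=0$ and has $\theta$-derivative bounded by $ce^{c\|x\|}$. With $\Lambda=M_K+\sum_jx_{t_j}M_{K_j}$, the first-order terms are given by

$$Q_{t_j}=M_{K_j},\qquad Q_u=\Lambda,\qquad Q_w=\Lambda+\delta x_uM_Z,$$

and by $Q_v=M_{\mathrm{PA}_v}$ off the path.

For $A\subseteq Z$, the monomial required by Lemma 1 occurs in $\Lambda$. It comes from $M_K$ if $A\subseteq K$, and otherwise from the term of the last $t_j$ in $A$. The other required monomials are immediate. So for small $\theta$ the distribution is faithful to $\mathcal G^*$, and hence to $\mathcal G$ and $\mathcal G'$. This also gives (M), since an unused parent would create a conditional independence between adjacent nodes.

*General state spaces.* Map each discrete state space onto $\{-1,1\}$. Let the mechanisms read only these signs, and spread the probability of each sign uniformly over its preimage. Both factorizations persist. Conditioning on a state gives the same information about the other variables as conditioning on its sign, so every conditional dependence persists too. ■

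For binary nodes, these models lie in the class of [1] even if its thresholded functions must be non-affine in each continuous parent. Their log-probabilities grow at most linearly in absolute value, whereas a nonconstant affine argument of $\Phi$ gives quadratic growth.

We can now state the main result.

**Theorem 4 (Exact identifiability condition).** *For any number of variables and any finite state spaces, a DAG is identifiable in the MNCM if and only if it has no twin path.*

*Proof:* Two DAGs to which one distribution is Markov and faithful are Markov equivalent. So Theorem 2 gives sufficiency, and Theorem 3 gives necessity. ■

When twin paths with $m\ge1$ are present, a restriction on the mechanisms can still remove the ambiguity they cause. It is needed only in the true model.

**Theorem 5 (Equivalence class under a tail condition).** *Let $P$ be generated on $\mathcal G$. Suppose that for every path $a\to i\to v$ with $a,v\in B$ and $i\in C$,*

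$$\log\pi_v(y_v\mid x,y)=o(|x_i|)\quad\text{as }|x_i|\to\infty,\tag{5}$$

*for each fixed value of the other coordinates. Then every MNCM with distribution $P$ has the same $f_i$, $\sigma_i$ and $\mathrm{PA}_i$ at every continuous node.*

*If $P$ is also faithful to $\mathcal G$, then the DAGs that generate $P$ faithfully are exactly the Markov equivalent DAGs in which every continuous node keeps its parents. This class equals $\{\mathcal G\}$ if and only if no edge between discrete nodes is covered.*

*Proof:* Take a second model with distribution $P$. By Theorem 1, the variances and the continuous parents of continuous nodes agree. Suppose that $f_i\ne f_i'$ for some $i$, and take the last such $i$ in a topological order of $\mathcal G$. This node has a discrete parent, since otherwise $F_i(x)=F_i'(x)$ would always be a single point.

Fix $(x,y)$ with $f_i(x,y)\ne f_i'(x,y)$ and vary $x_i$. In the identity $p=p'$, the Gaussian factors of later nodes cancel, and those of earlier nodes do not involve $x_i$. Hence

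$$\prod_{v\in B}\pi_v=c\,e^{\gamma x_i}\prod_{v\in B}\pi_v'\le c\,e^{\gamma x_i}$$

for some $c>0$ and $\gamma\ne0$. On the left, only children of $i$ involve $x_i$, so this contradicts (5). Thus $f_i=f_i'$ for all $i$, and the parent sets agree by (M).

Now let $P$ be faithful to $\mathcal G$. Any DAG that generates $P$ faithfully lies in the stated class, by the first part. Conversely, a member of that class differs from $\mathcal G$ only on edges between discrete nodes. By [4], it is reached by covered reversals of such edges. Each reversal is realized by Bayes' rule applied to the two discrete mechanisms, given their common parents. This preserves positivity and smoothness, and faithfulness gives (M). The last assertion follows from the same description. ■

For thresholded binary nodes, (5) holds whenever $f_v=o(|x_i|^{1/2})$. In Example 1, with unit threshold noise, $|f_W(x)|\sim2|x|^{1/2}$. So $o$ cannot be replaced by $O$, either here or in (5).

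## III. Causal Inference

### A. Causal Order and Structure

Theorem 4 shows when the sparsest exact fit, in the spirit of [19], is the true graph.

**Corollary 1.** *Let $\mathcal G$ have no twin path, and let $P$ be generated on and faithful to $\mathcal G$. Then every other DAG on which $P$ is generated, faithfully or not, has more edges. In particular, $P$ determines $\mathcal G$ and its set of causal orders.*

*Proof:* Let $P$ be generated on $\mathcal G'$. Every d-separation of $\mathcal G'$ holds in $\mathcal G$ by faithfulness, so the skeleton of $\mathcal G'$ contains that of $\mathcal G$. Suppose the skeletons are equal. For an unshielded triple $a-c-b$, take a set that separates $a$ and $b$ in $\mathcal G'$, and hence in $\mathcal G$. In either graph, $c$ is a collider exactly when it is outside this set. So the graphs are Markov equivalent, and Theorem 2 gives $\mathcal G'=\mathcal G$. ■

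If $\mathcal G$ has a twin path, Theorem 3 gives two models with equally many edges and the same likelihood on every sample.

### B. Algorithm

Fix a topological order, and let $\mathrm{last}(v)$ be the last parent of a non-root node $v$. The tail of a covered edge into $v$ must be $\mathrm{last}(v)$, and (2) forces $t_m=\mathrm{last}(w)$. So at most one twin path ends at each node, and it is found by following last parents backwards.

**Algorithm 1: Test of identifiability**

1. Set $r(v)=v$ for each discrete node $v$.
2. Visit the continuous non-root nodes $v$ in order. If $\mathrm{last}(v)\to v$ is covered and $r(\mathrm{last}(v))$ is defined, set $r(v)=r(\mathrm{last}(v))$.
3. For each discrete non-root node $w$, put $t=\mathrm{last}(w)$. If $r(t)$ is defined and $\mathrm{PA}_w\cup\{r(t)\}=\mathrm{PA}_t\cup\{t\}$, return "not identifiable".
4. Otherwise return "identifiable".

There is at most one set comparison per node, so the running time is $O(|V|^2)$.

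## IV. Examples

The results concern population distributions, so we illustrate them with graphs rather than simulations.

*Complete DAGs.* Every edge between consecutive nodes is covered. A complete DAG is therefore identifiable if and only if it has at most one discrete node.

*Rooted trees.* With edges directed away from the root, only the edges leaving the root are covered. The tree fails to be identifiable exactly when the root is discrete and has a discrete child or grandchild. The condition of [1] detects only the case of a child.

*A reversible pair in an identifiable graph.* Consider $X_0\to U\to X\to W$, with $U,W$ binary and $X_0,X$ continuous. Let the mechanism of $W$ be the conditional law of $U$ given $X$. Then $(W,X)$ has the law of $(U,X)$, so this pair admits the backward model $W\to X$. A criterion that requires every conditional pair to be irreversible, as in the restricted models of [6], does not apply. The graph has no twin path, so it is identifiable by Theorem 4.

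## V. Conclusion

Twin paths are the only obstruction to identifiability in the faithful mixed nonlinear causal model. Excluding them corrects the criterion of [1], makes it necessary as well as sufficient, and extends it to arbitrary finite state spaces. The original criterion is exact under the tail condition (5). The proofs use Gaussian noise at the continuous nodes, and we leave other noise families open.

## Appendix

### A. Proof of Theorem 1

Summing over the discrete variables produces mixtures of additive noise mechanisms. Bivariate mixtures of this kind were studied in [14]. The next lemma is a real-variable relative of results on functions that are exponential polynomials in individual variables [15], [16]. We prove it directly.

We use the linear independence of distinct real exponentials, and of Gaussian densities with distinct parameters [20].

**Lemma 2.** *Let $H(s,t)=\sum_ya_y(s)e^{tg_y(s)}$ be a finite sum on $\mathbb R^2$, with $a_y>0$ and $g_y\in C^2(\mathbb R)$. Suppose there is an $L$ such that, for each $t$, $H(\cdot,t)$ is a linear combination of at most $L$ functions $e^{\alpha s}$. Then every $g_y$ is affine.*

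*Proof:* Suppose that some $g_z''$ has no zero on an open interval $I$. For $\xi,\eta\in\mathbb R^{L+1}$, the matrix $[H(\xi_k+\eta_l,t)]_{k,l=0}^L$ has rank at most $L$. Its determinant therefore vanishes for all $t$.

Expand the determinant as a sum of exponentials in $t$. The terms are indexed by a permutation $\beta$ and labels $y_0,\dots,y_L$, and each coefficient has the sign of $\beta$. The term with $\beta=\mathrm{id}$ and all labels equal to $z$ must share its exponent with a negative term. So for some odd $\beta$ and some labels,

$$\sum_kg_z(\xi_k+\eta_k)=\sum_kg_{y_k}(\xi_k+\eta_{\beta(k)}).\tag{6}$$

Each of the finitely many choices defines a closed set of points $(\xi,\eta)$. These sets cover the open set on which all $\xi_k+\eta_k$ lie in $I$. Hence one identity (6) holds on a nonempty open subset of it. Choose $k$ with $\beta(k)\ne k$ and apply $\partial^2/\partial\xi_k\partial\eta_k$. The left side gives $g_z''(\xi_k+\eta_k)\ne0$, and the right side gives $0$. This is a contradiction. ■

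*Part 1.* Order $C$ by a topological order of $\mathcal G$. The function $q(x)=\sum_yp(x,y)$ has the form

$$q(x)=\prod_{k\in C}\ \sum_y\omega_{k,y}(x_{<k})\,\varphi_{\sigma_k}\big(x_k-f_k(x,y)\big),\tag{7}$$

with positive Borel weights that sum to 1 over $y$. For the weights, take the conditional law, given $x_{<k}$, of the discrete nodes preceding $k$, and the uniform law for the other discrete nodes. The second model gives a representation (7) in its own order. The two agree at every $x$, since $p$ and $p'$ are continuous.

We prove Part 1 for any two everywhere equal representations (7) whose mean functions are twice continuously differentiable and satisfy (N). We use induction on $d=|C|$, the case $d=0$ being empty.

Number $C$ as $1,\dots,d$ in the unprimed order, and let $q_k$ be the product of the first $k$ factors of (7). Let $i$ be the last node in the primed order, and put $\tau=\sigma_i'$. For $k\ge i$, consider the statement:

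$(S_k)$ For every $x$, the function $x_i\mapsto q_k$ is a combination, with strictly positive coefficients, of the functions $\varphi_\tau(x_i-\mu)$, $\mu\in F_i'(x)$.

Note that $F_i'(x)$ does not depend on $x_i$. The primed representation gives $(S_d)$.

Assume $(S_k)$ with $k>i$. Fix all coordinates except $s=x_i$ and $t=x_k$, and put

$$H(s,t)=q_k\exp\Big(\frac{s^2}{2\tau^2}+\frac{t^2}{2\sigma_k^2}\Big).$$

By (7), $H$ has the form in Lemma 2 with $g_y=f_k(\cdot,y)/\sigma_k^2$. By $(S_k)$, $H(\cdot,t)$ is a positive combination of the functions $e^{s\mu/\tau^2}$, $\mu\in F_i'(x)$. Their number is at most the number of discrete configurations. So $f_k$ is affine in $x_i$. The fixed coordinates were arbitrary, so (N) shows that $f_k$ does not depend on $x_i$.

The exponents $g_y$ are thus constant in $s$, and all the functions $H(\cdot,t)$ lie in the span of the finitely many $a_y$. Hence finitely many of them span the rest. By linear independence of exponentials, the union of the sets $F_i'(x)$ over all $t$ is finite. Each map $t\mapsto f_i'(x,y)$ is continuous with values in this union, so it is constant. Thus $F_i'(x)$ does not depend on $t$.

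We may now integrate $(S_k)$ over $t$. Its coefficients are measurable in $t$, being fixed linear combinations of the values of $q_k$ at finitely many points $s$. Their integrals are positive, and they are finite because $\int q_k\,dt=q_{k-1}$. This gives $(S_{k-1})$.

We arrive at $(S_i)$. Comparing it with the $i$-th factor of (7) gives $\sigma_i=\tau$ and $F_i=F_i'$. We have also shown that no $f_k$ depends on $x_i$, and no $f_k'$ does by the choice of $i$.

Finally, integrate out $x_i$. In the primed representation this deletes the last factor. In the unprimed one it deletes the $i$-th factor and, for $k>i$, replaces the weights by

$$\tilde\omega_{k,y}=\frac{\int q_{k-1}\,\omega_{k,y}\,dx_i}{\int q_{k-1}\,dx_i}.$$

These integrals are positive. They are finite because every factor of (7) is bounded and $\int q_i\,dx_i=q_{i-1}$. The remaining mean functions and variances are unchanged, so the induction hypothesis applies.

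*Part 2.* If $F_i$ does not depend on $x_j$, then each map $x_j\mapsto f_i(x,y)$ is continuous with finite range, hence constant. The converse is clear. By (M), the continuous parents of $i$ are therefore the coordinates on which $F_i$ depends, and Part 1 applies.

*Part 3.* By symmetry, suppose $\mathrm{PA}_i\subseteq\mathrm{PA}_i'$. The residuals $\epsilon_i=X_i-f_i$ and $\epsilon_i'=X_i-f_i'$ both have law $\mathcal N(0,\sigma_i^2)$. Their difference $f_i'-f_i$ is a function of the variables in $\mathrm{PA}_i'$, so it is independent of $\epsilon_i'$. Hence

$$\sigma_i^2=\sigma_i^2+E(f_i'-f_i)^2.$$

Positivity of $p$ and continuity give $f_i=f_i'$ everywhere, and (M) gives $\mathrm{PA}_i=\mathrm{PA}_i'$. ■

### B. Proof of Lemma 1

There are finitely many triples $(a,b,S)$ in which the nodes $a,b$ are d-connected given $S$. It suffices to prove conditional dependence for each of them when $\theta$ is small. The sign argument below is Ginibre's [17]. The reduction to a tree is familiar from completeness proofs for d-separation [18].

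*Expansion.* Let $x,x'$ be independent with law $\nu$ outside $S$, and set $x_j=x_j'=1$ for $j\in S$. Put $\Delta=(x_a-x_a')(x_b-x_b')$. For $U\subseteq V$, define

$$J_U=E\Big[\Delta\prod_{v\in U}\kappa_v(x)\kappa_v(x')\Big].$$

This is a positive multiple of the conditional covariance of $X_a$ and $X_b$, given $X_S=(1,\dots,1)$, under the density $\prod_{v\in U}\kappa_v$. By dominated convergence, that covariance is continuous in the conditioning value. So conditional independence forces $J_U=0$, and it is enough to show $J_V>0$.

Let $\mathcal H_U$ keep only the edges with head in $U$. Call $U$ *connecting* if $a,b$ are d-connected given $S$ in $\mathcal H_U$. The density above factorizes on $\mathcal H_U$, so $J_U=0$ unless $U$ is connecting. Write $\kappa_v(x)\kappa_v(x')=1+\theta\Psi_v^\theta$ and $I_U=E[\Delta\prod_{v\in U}\Psi_v^\theta]$. Then

$$J_U=\sum_{W\subseteq U}\theta^{|W|}I_W.$$

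Subsets of non-connecting sets are non-connecting. Induction on $|U|$ therefore gives $I_U=0$ for every non-connecting $U$. Let $n$ be the least size of a connecting set. By dominated convergence,

$$\lim_{\theta\to0}\theta^{-n}J_V=\sum_{\substack{U\text{ connecting}\\|U|=n}}E\Big[\Delta\prod_{v\in U}\big(\psi_v(x)+\psi_v(x')\big)\Big].\tag{8}$$

*Nonnegativity.* For $h\in\{\mathrm{id},\tanh\}$, put $h_j^\pm=(h(x_j)\pm h(x_j'))/2$. Then $h(x_j)=h_j^++h_j^-$ and $h(x_j')=h_j^+-h_j^-$. A monomial evaluated at $x$, plus the same monomial at $x'$, is twice the sum of the products of the $h_j^\pm$ with an even number of minus superscripts. Also $\Delta=4\,\mathrm{id}_a^-\mathrm{id}_b^-$. So each integrand in (8) is a nonnegative combination of products of the $h_j^\pm$. The expectation of such a product factorizes over the nodes.

At $j\in S$ we have $h_j^+>0$ and $h_j^-=0$. At $j\notin S$, the maps $(x_j,x_j')\mapsto(x_j',x_j)$ and $(x_j,x_j')\mapsto(-x_j',-x_j)$ preserve the law. The first changes the sign of the minus factors only, and the second that of the plus factors only. So the expectation at $j$ vanishes unless both kinds occur an even number of times. In that case it is nonnegative, because $h_j^\pm$ has the sign of $x_j\pm x_j'$. It is strictly positive if there are exactly two factors and they have the same superscript.

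*A positive term.* Fix a connecting set $U$ of size $n$. In $\mathcal H_U$, choose a d-connecting path from $a$ to $b$. For each collider, choose a *branch*: a directed path, possibly of length zero, from the collider to $S$ that meets $S$ only at its end. Make these choices so that the sum of all the lengths is minimal.

Suppose the branch of a collider $c$ meets the path again, first at $v$. Replace the segment between $c$ and $v$ by that part of the branch, and use the rest as a branch for $v$ if needed. This reduces the total length, so no branch meets the path again.

Suppose next that the branches of $c$ and $c'$ meet, and let $v$ be the first common node along the branch of $c$. Replacing the segment between $c$ and $c'$ by $c\to\dots\to v\leftarrow\dots\leftarrow c'$ again reduces the total. So the branches are disjoint, and together with the path they form a tree. The heads of its edges form a connecting subset of $U$, which equals $U$ by minimality.

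For each $v\in U$, use assumption 3 to choose a monomial of $\psi_v$ with one factor at $v$ and one at each parent of $v$ in the tree. Give the superscript minus to $a$, $b$ and the non-colliders on the path. Give plus to the nodes of the branches, including the colliders. Each chosen monomial then has zero or two minus factors, so their product with $\Delta$ occurs in (8) with a positive coefficient.

In this product, every tree node outside $S$ carries exactly two factors with the same superscript. Every tree node in $S$ carries one plus factor. The expectation is therefore positive. Hence the limit (8) is positive, and $J_V>0$ for small $\theta$. ■
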